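# A Short Proof of System Optimality, and a Correction of Uniqueness, in a Pricing Game for Ride-Hailing Electric Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maljkovic, Nilsson and Geroliminis proposed prices with which a central authority can steer competing ride-hailing fleets among charging stations. Their main result states that the induced game has a unique Nash equilibrium, and that this equilibrium minimizes the authority's strictly convex quadratic objective. Under their assumptions, we prove from one quadratic identity that equilibria exist, that they are exactly the minimizers, and that they all produce the same station loads. Uniqueness of the equilibrium itself is false, already for two companies and two stations. Moreover, no policy computed from fleet sizes and cost parameters alone can guarantee a unique and optimal equilibrium on every instance. If the authority also knows one optimal allocation, a surcharge that vanishes there restores the full conclusion, by the same proof.

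**Index Terms:** Reverse Stackelberg games, potential games, electric vehicle charging.

## I. Introduction

As ride-hailing fleets become electric, competing companies come to depend on the same charging stations. Each company prefers stations near profitable demand, while a city or a grid operator may want the vehicles spread differently. Charging prices that respond to the companies' decisions are one way to reconcile these interests.

Such a mechanism was introduced in [2] and forms the upper level of the hierarchical game in [1]. Its central guarantee has two parts. The game between the companies has a unique Nash equilibrium [1, Theorem 2], and that equilibrium minimizes the authority's objective [1, Theorem 3]. The proof in [1] obtains existence from Rosen's theorem [3], which rests on Kakutani's fixed-point theorem. It argues uniqueness from Rosen's Jacobian criterion, and treats optimality separately through a Hessian computation and convex optimality conditions. We replace these three arguments by a single elementary one. One clause cannot be kept as printed, since the equilibrium need not be unique.

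The ideas we use come from several lines of work. Charging each agent its marginal effect on a common objective goes back to Groves [4] and is known in multi-agent control as the wonderful life utility [5]. It yields a potential game [6], and for smooth convex potentials on convex strategy sets, equilibria are minimizers [7]. The potential property and the summation of the players' first-order conditions also appear in [1]. In vehicle charging, [8] observes that optimal schedules share one aggregate load without being unique. Incentives built around a known target are classical in reverse Stackelberg games [9] and implementation theory [10], and were recently applied to mobility operators in [11]. Our impossibility argument compares equilibria across states that the designer cannot distinguish, in the spirit of Maskin [12]. Finally, [13] proves uniqueness for static prices when a player's own quadratic coefficient strictly dominates the interaction coefficient. Under the policies of [1], these two coefficients are equal.

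We are not aware of an earlier correction of the uniqueness claim. Within the model and assumptions of [1], our contributions are the following.

- We give a self-contained proof that, under the prices of [1], equilibria exist, coincide with the authority's minimizers, and share one load vector. This covers the existence part of [1, Theorem 2] and all of [1, Theorem 3], and adds the converse of the latter.
- The same proof gives a unique and optimal equilibrium once the prices include an arbitrarily small surcharge centered at a known minimizer.
- We give a counterexample to uniqueness under the original prices, and show that no policy computed only from fleet sizes and cost parameters can guarantee both uniqueness and optimality.

After fixing notation, we recall the model in Section II. Section III contains the main theorem and the two negative results. Section IV illustrates them with the fleet sizes used in [1], and Section V concludes.

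### A. Notation

We write $\mathbf 1$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. For a finite set $\mathcal A$, the probability simplex on $\mathcal A$ is $\mathcal P_{\mathcal A}$. The pseudo-inverse $D^*$ of a diagonal matrix $D$ inverts its nonzero entries and keeps its zeros.

## II. System Model

We follow the upper-level model of [1]. There is a finite set $\mathcal C$ of companies and a finite set $\mathcal M$ of stations. We take $|\mathcal M|\ge2$, since a single station leaves nothing to choose. Company $i$ has $N_i>0$ vehicles to charge, and $\mathcal F^i_j$ is the set of those that can reach station $j$.

The company selects a vector of fleet fractions $x^i$ from a set $\mathcal X_i\subseteq\mathcal P_{\mathcal M}$, specified in Section III-A. A joint allocation is $x=(x^i,x^{-i})\in\mathcal X:=\prod_i\mathcal X_i$. The station loads with and without company $i$ are

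$$\sigma(x):=\sum_{k\in\mathcal C}N_kx^k,\qquad \sigma(x^{-i}):=\sum_{k\ne i}N_kx^k .$$

### A. Central authority's objective

The authority evaluates a load vector $s$ by

$$J_G(s)=\tfrac12 s^TA_Gs+b_G^Ts, \tag{1}$$

where $A_G$ is diagonal and positive definite. Its set of optimal allocations is

$$\mathcal X^*:=\arg\min_{x\in\mathcal X}J_G(\sigma(x)).$$

It announces to each company a pricing policy $p_i$, which maps a joint allocation to a vector of station prices.

### B. Company's objective

The cost of company $i$ is

$$J^i(x)=\tfrac12(x^i)^TA_ix^i+(x^i)^TB_i\sigma(x^{-i})+c_i^Tx^i+(x^i)^TD_i\,p_i(x)+f_i^Tx^i, \tag{2}$$

where $A_i$, $B_i$ and $D_i\succeq0$ are diagonal. The first three terms account for queuing, the fourth for charging, and the last for negative expected revenue. We call $A_G$, $b_G$ and all $A_i,B_i,c_i,D_i,f_i$ the *cost parameters*.

### C. Problem formulation

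Once the policies are announced, the companies play the game $\mathcal G_0$ with strategy sets $\mathcal X_i$ and costs (2).

**Definition 1 (Nash equilibrium).** An allocation $x\in\mathcal X$ is a Nash equilibrium of $\mathcal G_0$ if $J^i(x)\le J^i(z^i,x^{-i})$ for every $i\in\mathcal C$ and $z^i\in\mathcal X_i$.

The reverse Stackelberg problem $\mathcal G_1$ asks for policies, together with an equilibrium under them, that make $J_G$ as small as possible. Every equilibrium of every policy lies in $\mathcal X$. Hence any policies with an equilibrium in $\mathcal X^*$, paired with that equilibrium, solve $\mathcal G_1$.

## III. Upper-Level Control – Pricing Mechanism

We first recall the admissible sets and the prices, then prove the main theorem, and finally examine uniqueness.

### A. Admissible allocations

As in [1], $\mathcal X_i$ consists of those $x^i\in\mathcal P_{\mathcal M}$ that satisfy

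$$N_i\sum_{j\in\mathcal S}x^i_j\le\max\Big\{0,\ \Big|\bigcup_{j\in\mathcal S}\mathcal F^i_j\Big|-|\mathcal S|\Big\}\quad\text{for all }\mathcal S\subsetneq\mathcal M. \tag{3}$$

These are linear inequalities on a simplex, so $\mathcal X_i$ is compact and convex. The following two conditions are also used in [1].

**Assumption 1.** For every $i\in\mathcal C$, the set $\mathcal X_i$ is nonempty, and $D_iD_i^*x^i=x^i$ for all $x^i\in\mathcal X_i$.

The second condition follows from the convention that $(D_i)_{jj}=0$ only when $\mathcal F^i_j=\emptyset$. In that case, (3) with $\mathcal S=\{j\}$ forces $x^i_j=0$.

### B. System optimal pricing policies

We place the policies of [1] in a one-parameter family, so that one proof covers both them and their repair.

**Definition 2 (Pricing policies).** The system optimal policies of [1] are

$$p_i^0(x)=D_i^*\Big[\tfrac12(N_i^2A_G-A_i)x^i+(N_iA_G-B_i)\sigma(x^{-i})+N_ib_G-c_i-f_i\Big]. \tag{4}$$

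Given $\bar x\in\mathcal X$ and $\kappa\ge0$, the policies with a surcharge centered at $\bar x$ are

$$p_i^\kappa(x)=p_i^0(x)+\kappa\,\|x^i-\bar x^i\|^2\,D_i^*\mathbf 1. \tag{5}$$

For $\kappa=0$, the policies (5) reduce to (4) and do not involve $\bar x$.

**Theorem 1.** Let Assumption 1 hold. Then $\mathcal X^*$ is nonempty, and:

(a) Under the policies (4), the set of Nash equilibria of $\mathcal G_0$ is exactly $\mathcal X^*$, and all equilibria have the same load vector $\sigma(x)$.

(b) Under the policies (5) with any $\bar x\in\mathcal X^*$ and any $\kappa>0$, the allocation $\bar x$ is the unique Nash equilibrium of $\mathcal G_0$.

In both cases, the policies together with any of their equilibria solve $\mathcal G_1$.

*Proof.* A continuous function attains its minimum on the nonempty compact set $\mathcal X$, so $\mathcal X^*\neq\emptyset$. Fix $\bar x\in\mathcal X^*$ and $\kappa\ge0$, and apply the policies (5). Expanding (1) gives

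$$J_G(s+d)-J_G(s)=(A_Gs+b_G)^Td+\tfrac12d^TA_Gd. \tag{6}$$

*The minimizer is an equilibrium.* Substitute (5) into (2), using $(x^i)^TD_iD_i^*=(x^i)^T$ and $(x^i)^T\mathbf 1=1$. The terms with $A_i,B_i,c_i,f_i$ cancel. Apart from the surcharge, what remains is the right side of (6) with $s=\sigma(x^{-i})$ and $d=N_ix^i$. Thus

$$J^i(x)=J_G(\sigma(x))-J_G(\sigma(x^{-i}))+\kappa\|x^i-\bar x^i\|^2. \tag{7}$$

Company $i$ cannot affect the middle term, and $\bar x$ minimizes each of the other two over $\mathcal X$. So $\bar x$ is an equilibrium.

*Every equilibrium agrees with it.* Let $x$ be an equilibrium, and put $g=A_G\sigma(x)+b_G$ and $h^i=\bar x^i-x^i$. By convexity, company $i$ may deviate to $x^i+th^i$ for any $t\in(0,1]$. By (6) and (7), this changes its cost by

$$t\big(N_i\,g^Th^i-2\kappa\|h^i\|^2\big)+O(t^2).$$

The change is never negative, so $N_i\,g^Th^i\ge2\kappa\|h^i\|^2$. Sum over $i$ and set $d=\sum_iN_ih^i=\sigma(\bar x)-\sigma(x)$. The optimality of $\bar x$ and (6) give

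$$0\ \ge\ J_G(\sigma(\bar x))-J_G(\sigma(x))\ =\ g^Td+\tfrac12d^TA_Gd\ \ge\ 2\kappa\|x-\bar x\|^2+\tfrac12d^TA_Gd. \tag{8}$$

Both terms on the right are nonnegative, so both vanish. If $\kappa>0$, then $x=\bar x$, which proves (b). If $\kappa=0$, then $A_G\succ0$ still gives $\sigma(x)=\sigma(\bar x)$, and hence $x\in\mathcal X^*$. Since $\bar x$ was an arbitrary point of $\mathcal X^*$, this proves (a). ∎

**Remark 1.** The surcharge vanishes at $\bar x$, so the equilibrium prices in (b) are exactly those given by (4) at $\bar x$. The authority needs only the point $\bar x$, not the sets $\mathcal X_i$. By (a), any equilibrium of the original mechanism can serve as this point.

### C. Limits of uniqueness

We now show that (a) cannot be strengthened to uniqueness of the allocation, and that (b) needs some information beyond that used in (4). One example serves both purposes.

**Example 1.** Take two companies and two stations, with $N_1=N_2=3$ and $b_G=-(3,3)^T$. Let $A_G$, $D_1$ and $D_2$ be identity matrices, and fix the other cost parameters arbitrarily. Writing $N_ix^i=(u_i,3-u_i)^T$, we have

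$$J_G(\sigma(x))=(u_1+u_2-3)^2-9. \tag{9}$$

Each fleet may be in one of three states, for which (3) reads as follows.

| State | Vehicles reaching station 1 | Vehicles reaching station 2 | Admissible choices |
|---|---|---|---|
| free | 3 | 3 | $1\le u_i\le2$ |
| pinned at 1 | 2 | 3 | $u_i=1$ |
| pinned at 2 | 3 | 2 | $u_i=2$ |

Assumption 1 holds in every state. The cost parameters are the same in all states. This is consistent with [1], where $D_i$ and $f_i$ are built from averages over the vehicles that reach a station, because an average does not reveal how many vehicles do so.

**Proposition 1.** In Example 1 with both fleets free, the policies (4) induce infinitely many Nash equilibria. Hence the uniqueness assertion of [1, Theorem 2] and [2, Theorem 1] is false.

*Proof.* Every pair $(u_1,u_2)=(a,3-a)$ with $1\le a\le2$ is admissible and minimizes (9). By Theorem 1(a), each is an equilibrium. ∎

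**Remark 2.** Let $F$ stack the gradients $\nabla_{x^i}J^i$ under (4). With the unit weights chosen in [1], Rosen's uniqueness theorem [3] requires $(x-z)^T(F(x)-F(z))>0$ for all distinct $x,z\in\mathcal X$. Here this expression equals

$$(\sigma(x)-\sigma(z))^TA_G(\sigma(x)-\sigma(z)),$$

which vanishes whenever the two loads agree. The argument in [1] checks the sign of this quadratic form at points of $\mathcal X$, whereas it is needed at their differences.

The next theorem shows that a different formula in place of (4) would not help.

**Theorem 2.** In Example 1, let $p_1,p_2:\mathcal P_{\mathcal M}\times\mathcal P_{\mathcal M}\to\mathbb R^2$ be arbitrary policies that do not depend on the fleet states. Suppose that, for every combination of states, some Nash equilibrium minimizes the authority's objective. Then the game with both fleets free has at least two Nash equilibria.

Consequently, no rule that computes policies from fleet sizes and cost parameters alone yields a unique and optimal equilibrium on every instance satisfying Assumption 1.

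*Proof.* The cost functions (2) are the same in all states. Fix $a\in\{1,2\}$. If fleet 1 is free and fleet 2 is pinned at $3-a$, then $(a,3-a)$ is the only minimizer of (9), so it is an equilibrium by hypothesis. Therefore $a$ is a best response of company 1 to $3-a$ over $[1,2]$.

If instead fleet 1 is pinned at $a$ and fleet 2 is free, the same reasoning shows that $3-a$ is a best response of company 2 to $a$ over $[1,2]$. So $(a,3-a)$ is an equilibrium when both fleets are free, for both $a=1$ and $a=2$. ∎

## IV. Case Study

Multiple equilibria also occur at realistic sizes. The Shenzhen study in [1] has three companies with $194$, $181$ and $157$ vehicles to charge. Its four stations have target loads $\widehat N=(198,103,144,87)^T$, and $b_G=-A_G\widehat N$. The sets $\mathcal F^i_j$ are not listed there, so for this illustration we assume that every vehicle can reach every station.

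The constraints (3) with $|\mathcal S|=3$ then say that $N_ix^i_j\ge3$ for every $j$, and these imply the remaining ones. Two admissible allocations, written as matrices $(N_ix^i_j)$, are

$$\begin{pmatrix}74&37&52&31\\67&36&49&29\\57&30&43&27\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}185&3&3&3\\10&97&71&3\\3&3&70&81\end{pmatrix}.$$

Both have column sums $\widehat N$, the unconstrained minimizer of (1). By Theorem 1(a), both are equilibria under the original prices, although they split the fleets very differently. By Theorem 1(b), the authority can make either one the only equilibrium.

## V. Conclusion

The prices of [1] make each company's cost equal to its marginal effect on the authority's objective. Under Assumption 1, this identity gives existence, and the single inequality (8) gives optimality and uniqueness of the station loads. The allocation itself need not be unique, and fleet sizes and cost parameters alone do not suffice to make it always unique and optimal. Knowledge of one minimizer does suffice.

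We have not addressed the robustness analysis or the lower-level surge pricing of [1]. We also leave open how the authority should choose among minimizers, and how it can learn one from companies that anticipate the later surcharge.
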